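\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,booktabs}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}

\title{Semi-Bandit Learning against a Prophet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for stochastic optimization are often analyzed against something stronger than the optimal policy, such as a clairvoyant ``prophet'' or a linear programming relaxation. If the distributions must be learned from semi-bandit feedback over $T$ periods, the known general reductions preserve such a guarantee up to regret of order $\sqrt T$. That rate is optimal against the best policy. \emph{Is it still the price of learning when the benchmark is a prophet?} We show that it is not. Any offline guarantee against a monotone clairvoyant optimum, or against a relaxation that is concave in the distributions, can be learned in a black-box manner with regret \emph{polylogarithmic} in $T$. The ratio is preserved exactly, and there is no gap assumption. With $n$ items of support size $K$, the regret is $\Ot(n^{3/2}K)$ in the clairvoyant case and $\Ot(nK)$ in the concave case. For combinatorial prophet inequalities, the bounds extend to arbitrary bounded distributions. We also prove a lower bound of $\Omega(n\log(T/n))$. Our algorithm hedges over the outputs of the offline algorithm so that first-order estimation errors cancel, and it uses optimism only to pay for the second-order errors.
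\end{abstract}

\section{Introduction}

In a stochastic optimization problem, a policy probes independent random variables one at a time and acts on what it sees. Agarwal, Ghuge, Nagarajan and Zhuo~\cite{AGNZ} studied repeated play of such a problem when the distributions are unknown and only the probed variables are observed. For monotone problems, they converted any $\alpha$-approximation algorithm into a learner whose $\alpha$-regret grows as $\sqrt T$. Later work obtained the optimal dependence on the number of items~\cite{Liu,ZN,HG,HKS}. The factor $\sqrt T$ is unavoidable, because the model contains multi-armed bandits.

However, some of the applications in~\cite{AGNZ} use a different benchmark: $\alpha$ times the value of a prophet who sees all realizations in advance. The bandit lower bound does not address this benchmark. Two examples show what is at stake.

\medskip\noindent{\bf A sure reward and a gamble.}
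A policy may accept a reward of $1/2$, or wait for a Bernoulli reward with mean $p$. The prophet earns $(1+p)/2$ and the best policy earns $\max\{1/2,p\}$. The competitive ratio is therefore $2/3$, and it is tight at $p=1/2$. Suppose that $p=1/2-T^{-1/2}$ is unknown. An optimistic learner keeps waiting, and it falls short of $2/3$ of the prophet by order $\sqrt T$ in total. Yet the policy that accepts with probability $2/3$ earns $(1+p)/3$ for \emph{every} $p$, and has no regret at all.

\medskip\noindent{\bf Combinatorial prophet inequalities.}
Items with random values arrive one at a time, and the accepted items must form a feasible set, such as a matching or a set of size at most $\kappa$. In general no single policy works for all distributions, so the learner has to use data. Still, it only has to keep up with the guarantee, and it need not identify the best policy.

\medskip
We ask how large the regret must be when an offline guarantee is stated against a prophet, or against a relaxation of the prophet. We show that polylogarithmic regret is achievable in great generality, and that logarithmic regret is necessary.

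\subsection{Problem Setup}

\paragraph{Stochastic optimization.}
There are $n$ items with independent values $x_i\sim D_i$ in a known ordered set $[K]=\{1,\dots,K\}$. We identify a product distribution $D$ with its vector of marginals in $\mathbb R^{nK}$. A policy $\sigma$ is a decision tree that probes each item at most once and has a reward in $[0,1]$ at each leaf. A problem specifies the feasible policies, and we allow randomization over them. On realization $x$, the policy probes a set $S(\sigma,x)$ and earns $f(\sigma,x)$. Under $D$, its expected reward is $f(\sigma|D)$, and it probes item $i$ with probability $Q_i(\sigma|D)$. Minimization problems are covered by rescaling and passing to $1-f$.

\begin{definition}[Benchmarks]
A benchmark $B$ assigns a value in $[0,1]$ to each product distribution. An offline algorithm $\ALG$ \emph{attains} $B$ if $f(\ALG(E)|E)\ge B(E)$ for every product distribution $E$, in expectation over its coins.
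\begin{itemize}
\item $B$ is \emph{concave} if it is a concave function of the vector of marginals. We assume access to supergradients with entries in $[0,1]$. (A larger known bound would affect only the running time.)
\item $B$ is \emph{clairvoyant} if $B(E)=\E_{x\sim E}[\phi(x)]$ for a function $\phi:[K]^n\to[0,1]$ that we can evaluate. It is \emph{monotone} if $\phi$ is nondecreasing in each coordinate.
\end{itemize}
\end{definition}

The approximation ratio is part of $B$. A prophet inequality with ratio $\alpha$ corresponds to $\phi(x)=\alpha\max_\sigma f(\sigma,x)$. A guarantee against a maximization LP is concave whenever the probabilities appear only, and linearly, on the right-hand side.

For large supports we use a variant of the threshold policies of~\cite{AGNZ}. An \emph{interval tree of degree $k$} has at most $k$ branches at each node, which partition $[K]$ into intervals, and a constant reward in $[0,1]$ at each leaf. A deterministic policy $\sigma$ is a \emph{$k$-interval policy} if there is a distribution over such trees $\tau$ with $S(\tau,x)=S(\sigma,x)$ and $\E_\tau f(\tau,x)=f(\sigma,x)$ for all $x$. A randomized policy is $k$-interval if all its realizations are. Every policy is $K$-interval.

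\paragraph{The online semi-bandit setting.}
The distribution $D$ is unknown. In period $t=1,\dots,T$, the learner plays a policy $\sigma^t$ on a fresh $x^t\sim D$ and observes the probed values. Let $r_t$ be its expected reward in period $t$, conditioned on all earlier policies and observations. The \emph{regret} and the \emph{strong regret} are
\[
R(T)=\sum_{t=1}^T\E\big[B(D)-r_t\big],\qquad R^+(T)=\sum_{t=1}^T\E\big[(B(D)-r_t)^+\big].
\]
Clearly $R(T)\le R^+(T)$. Under strong regret, a surplus in one period cannot offset a shortfall in another. If $B$ is at least $\alpha$ times the value of the optimal policy, both quantities bound the usual $\alpha$-regret.

Running times count an oracle call or a simulation of a policy as one step, and we ignore numerical precision. The notation $\Ot$ hides powers of $\log(nKT)$.

\subsection{Main Result and Techniques}

\begin{theorem}\label{thm:main}
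Suppose that $\ALG$ attains $B$. There is a semi-bandit learning algorithm, running in time polynomial in $n,K,T$, with the following guarantee for every $D$.
\begin{enumerate}
\item[(a)] If $B$ is concave and $\ALG$ returns $k$-interval policies, then $R^+(T)=O(nk\log^2(nKT))$. One can always take $k=K$.
\item[(b)] If $B$ is clairvoyant and monotone, then $R^+(T)=O(n^{3/2}K\log^{7/2}(nKT))$.
\end{enumerate}
\end{theorem}

To our knowledge, the best previous general bounds for these benchmarks are inherited from the comparison with the optimal policy. They are $\Ot(\sqrt{nKT})$, or $\Ot(\sqrt{nT})$ under further structure~\cite{ZN,HG,HKS}. Those bounds also give bounded regret on an instance where the offline guarantee has slack, but the resulting bound blows up as the slack vanishes. Theorem~\ref{thm:main} holds uniformly, including at and near the tight instances.

\medskip\noindent{\bf Technical Overview.}
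Suppose that the value of every policy were affine in $D$, and that $B$ were concave. For each $D$, some policy reaches $B(D)$. By the minimax theorem, a single mixture of policies would then reach $B(D)$ for all $D$ at once. This is what happens in the first example. In general, policy values are multilinear. On a confidence set, they are affine up to an error that is \emph{quadratic} in the radius. After $N$ samples this error is about $1/N$ rather than $1/\sqrt N$, and it sums to a logarithm. We find the mixture by running gradient descent over the confidence set, with $\ALG$ responding to each iterate.

Semi-bandit feedback creates two difficulties. First, some items are rarely observed, so the error must be charged to the items that are actually probed. We prove a second-order stability lemma, which bounds the error of the linearization by $\Ot(k)\sum_iQ_i(\sigma|D)/N_i$. Here $N_i$ is the number of samples of item $i$.

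Second, a clairvoyant benchmark is itself curved, and its curvature involves items that the policy may never probe. This is where monotonicity enters. We bound the second derivatives of a monotone function by its first derivatives. As a result, the curvature can be paid for by moving mass proportional to $1/N_i$ to the top of each distribution. The shift resembles the optimistic step of~\cite{AGNZ}, which moves mass proportional to $1/\sqrt{N_i}$.

\subsection{Additional Results and Applications}

In a \emph{combinatorial prophet problem}, the values $X_i\in[0,1]$ are revealed in a fixed order, or in an order chosen by the policy. Each item is accepted or rejected when it is revealed. The accepted set must lie in a downward-closed family $\cF$, whose largest set has size $r$. The reward is the total accepted value.

\begin{theorem}\label{thm:prophet}
Suppose that an offline algorithm for a combinatorial prophet problem earns at least $\alpha\,\E[\max_{S\in\cF}\sum_{i\in S}X_i]$ on all finitely supported distributions. Then a semi-bandit learner has strong regret $O(rn^2\log^3(nT))$ against this quantity, for arbitrary distributions on $[0,1]$. If the offline ratio holds against an ex-ante relaxation, the bound improves to $O(rn\log^2(nT))$.
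\end{theorem}

No assumption is made on the form of the offline policies. The learner is efficient given the offline algorithm and an oracle for linear optimization over $\cF$, or over the relaxation. Section~\ref{sec:apps} lists applications.

The same idea makes any clairvoyant guarantee robust to a wrong prior, with a loss that is locally quadratic in the error.

\begin{theorem}\label{thm:robust}
Let $B$ be an attainable clairvoyant benchmark, not necessarily monotone. For every product distribution $\hD$ and every $\xi>0$, there is a randomized policy $\mu$ such that
\[
f(\mu|D)\ge B(D)-4\,\KL(\hD\|D)-\xi\qquad\text{for all product distributions }D.
\]
Consequently, $O(nK/\varepsilon)$ complete samples suffice to earn $B(D)-\varepsilon$ in expectation, and the regret under full feedback is $O(nK\log T)$.
\end{theorem}

In comparison, matching the optimal policy takes order $nK/\varepsilon^2$ samples~\cite{Guo}. Finally, we prove two lower bounds. Both use binary items and a benchmark that is a constant times the clairvoyant optimum.

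\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For each $n\ge4$, there is a problem with an attainable benchmark, both concave and monotone clairvoyant, on which every learner has worst-case regret $\Omega(n\log(1+T/n))$. For $n=4$, this holds even under full feedback.
\item[(b)] For each $T$, there is a four-item problem with an attainable, non-monotone clairvoyant benchmark on which every learner has worst-case strong regret $\Omega(T^{1/3})$.
\end{enumerate}
\end{theorem}

So for constant $K$, Theorem~\ref{thm:main}(a) is optimal up to logarithmic factors. The full-feedback bound has the optimal dependence on $T$. Monotonicity cannot be removed from Theorem~\ref{thm:main}(b).

\subsection{Related Work}

The closest work is~\cite{AGNZ}. We take from it the model, the use of a dominating distribution, and the idea of charging errors to probes. Liu et al.~\cite{Liu} obtained $\Ot(\sqrt{nT})$ regret for the single-item prophet inequality and Pandora's box. Zhuo and Nagarajan~\cite{ZN} and Hu and Ghuge~\cite{HG} obtained general reductions with $\sqrt n$ dependence through Hellinger stability bounds. Harada, Kawase and Sumita~\cite{HKS} removed monotonicity by optimistic dynamic programming. Like us, they use confidence sets that constrain all intervals. These analyses bound the change in a policy's value, whereas we bound its deviation from a tangent.

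Several specific prophet inequalities can be matched from very few samples. One sample per item gives the ratio $1/2$ for a single selection~\cite{RWW}, for matroids~\cite{Abdi}, and for matchings with vertex arrivals~\cite{XOS}. These results already give bounded regret, and we claim no improvement for them. For the i.i.d.\ single-selection problem, $O(n/\varepsilon)$ samples give the optimal ratio up to $\varepsilon$~\cite{CCES}. See also~\cite{DLN} for contention resolution from samples. Such results use the structure of a particular problem, while ours use only the fact that the guarantee holds for all distributions. Bounded regret against a known target value has been studied for bandits~\cite{BPR}, with bounds that depend on a gap.

Some of our tools have precedents elsewhere. Approximation oracles are used to build dominating mixtures in~\cite{KKL}, and duality turns ex-ante prophet inequalities into contention resolution schemes in~\cite{LS}. Games that trade reward against estimation error underlie the decision-estimation coefficient~\cite{FKQR}. The link between curvature and logarithmic regret appears in~\cite{AABR}. Our optimism lemma is in the spirit of domination by product measures~\cite{LSS} and of Talagrand's bound on second-order Fourier coefficients by first-order ones~\cite{Tal}.

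\subsection{Preliminaries}

For $\psi:[K]^n\to[0,1]$ and a product distribution $U$, write $\psi(U)=\E_{x\sim U}[\psi(x)]$. This is multilinear in the marginals, with gradient $\nabla\psi(U)_{i,a}=\E_{x\sim U}[\psi(a,x_{-i})]$. We use the convention $0\cdot\infty=0$.

Let $d(p,q)=p\ln(p/q)-p+q$, with $d(0,q)=q$. This function is jointly convex. The inequality $\ln z\le z-1$ gives $d(p,q)\ge(\sqrt p-\sqrt q)^2$. The binary relative entropy equals $d(p,q)+d(1-p,1-q)$, so it is at least $d(p,q)$.

Fix $L=\ln(7n^2K^2T^2)$. Suppose that item $i$ has been observed $N_i$ times, with empirical distribution $\hD_i$. Put $\rho_i=L/N_i$. If $N_i=0$, then $\rho_i=\infty$ and $\hD_i$ is arbitrary. The \emph{confidence set} is
\[
\cU=\big\{E:\ d(\hD_i(J),E_i(J))\le\rho_i\text{ for all items $i$ and intervals }J\subseteq[K]\big\}.
\]
Each constraint confines $E_i(J)$ to an interval. So $\cU$ is a polytope with $O(nK^2)$ constraints, and it contains $\hD$.

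\begin{lemma}\label{lem:conf}
With probability at least $1-1/T$, the true distribution lies in $\cU$ in every period. For all $D,E\in\cU$ and all intervals $J$,
\begin{equation}\label{eq:interval}
(D_i(J)-E_i(J))^2\le32\rho_i\big(\min\{D_i(J),E_i(J)\}+\rho_i\big).
\end{equation}
\end{lemma}
\begin{proof}
The successive observations of each item can be viewed as entries of an i.i.d.\ sequence. For a fixed item, interval and sample count, the Chernoff bound gives failure probability at most $2e^{-L}$. There are at most $nK^2T$ such triples, which proves the first claim.

The square roots of $D_i(J)$ and $E_i(J)$ differ by at most $2\sqrt{\rho_i}$. If $m$ is the smaller probability, then $|D_i(J)-E_i(J)|\le4\sqrt{\rho_i}(\sqrt m+\sqrt{\rho_i})$. Squaring gives~\eqref{eq:interval}.
\end{proof}

\section{The Online Framework}

The algorithm rests on two lemmas. The first linearizes the benchmark, and the second linearizes a policy. Call $\phi$ \emph{pairwise regular} if each function obtained from it by fixing all but two coordinates is either supermodular or submodular. Define
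\[
A=\begin{cases}
0&\text{(i) if $B$ is concave},\\
128K\sqrt{2nL}&\text{(ii) if $B$ is monotone clairvoyant},\\
64n&\text{(iii) if $B$ is monotone clairvoyant and $\phi$ is pairwise regular}.
\end{cases}
\]
If several cases apply, any one of them may be used. Case (iii) is needed only in Section~\ref{sec:general}.

\begin{lemma}[Optimism lemma]\label{lem:opt}
For every $E\in\cU$, there are a product distribution $E^+$ and a vector $b(E)$ such that $\TV(E_i,E_i^+)\le32AL\rho_i$ for all $i$, and
\[
B(D)\le B(E^+)+\langle b(E),D-E\rangle+1/T\qquad\text{for all }D\in\cU.
\]
We can efficiently compute $E^+$ and an unbiased estimate of $b(E)$ with entries in $[0,1]$.
\end{lemma}

Suppose that $\ALG$ returns $k$-interval policies. Set $\epsilon_i=(k+32AL)\rho_i$. For a deterministic policy $\sigma$, define the \emph{truncated reward}
\[
\bar f_\sigma(x)=\begin{cases}f(\sigma,x)&\text{if }\sum_{i\in S(\sigma,x)}\epsilon_i<1/4,\\1&\text{otherwise.}\end{cases}
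\]

\begin{lemma}[Second-order stability lemma]\label{lem:stab}
Let $\sigma$ be a deterministic $k$-interval policy, and let $D,E\in\cU$. Let $E^+$ be a product distribution with $\TV(E_i,E_i^+)\le\epsilon_i$ for all $i$. Then
\[
f(\sigma|E^+)+\langle\nabla\bar f_\sigma(\hD),D-E\rangle\le f(\sigma|D)+21\sum_{i=1}^nQ_i(\sigma|D)\min\{1,\epsilon_i\}.
\]
\end{lemma}

Algorithm~\ref{alg} uses $M=2n^2KT^2$ simulated steps per period and step size $\gamma=1/(nKT)$. It needs no initial exploration.

\begin{algorithm}[h]
\caption{Hedging over the confidence set}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State compute $\hD$, $\cU$ and $(\epsilon_i)$ from the observations so far, and set $E^1=\hD$
\For{$j=1,\dots,M$}
\State call $\ALG$ on $(E^j)^+$, and fix its coins to obtain a policy $\sigma_j$
\State draw $x\sim\hD$, and set $g^j_{i,a}=\bar f_{\sigma_j}(a,x_{-i})$ for all $i,a$
\State draw the estimate $b^j$ of $b(E^j)$ from Lemma~\ref{lem:opt}
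\State let $E^{j+1}$ be the Euclidean projection of $E^j-\gamma(g^j-b^j)$ onto $\cU$
\EndFor
\State play $\sigma^t=\sigma_j$ for a uniformly random $j\in[M]$, and record the probed values
\EndFor
\end{algorithmic}
\end{algorithm}

We first derive the regret bound from the two lemmas, and then prove them.

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

\paragraph{The shortfall in one period.}
Condition on a history for which $D\in\cU$. We apply Lemma~\ref{lem:opt}, the guarantee of $\ALG$, and Lemma~\ref{lem:stab}, in that order. Since $g^j$ and $b^j$ are conditionally unbiased, we obtain for each $j$ that
\[
B(D)\le\E\Big[f(\sigma_j|D)+21\sum_iQ_i(\sigma_j|D)\min\{1,\epsilon_i\}+\langle g^j-b^j,E^j-D\rangle\Big]+\frac1T.
\]
We now use the standard analysis of online gradient descent~\cite{Zin}. Projection onto $\cU$ does not increase the distance to $D$. Hence
\[
\|E^{j+1}-D\|_2^2\le\|E^j-D\|_2^2-2\gamma\langle g^j-b^j,E^j-D\rangle+\gamma^2nK.
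\]
Summing over $j$ and using $\|E^1-D\|_2^2\le2n$ gives
\[
\frac1M\sum_{j=1}^M\langle g^j-b^j,E^j-D\rangle\le\frac n{\gamma M}+\frac{\gamma nK}2=\frac1T.
\]
Averaging over $j$, we conclude that
\begin{equation}\label{eq:period}
(B(D)-r_t)^+\le21\sum_i\Pr[\,i\text{ is probed in period }t\mid\text{history}\,]\cdot\min\{1,\epsilon_i\}+\frac2T.
\end{equation}

\paragraph{Summing over the periods.}
Write $\epsilon_i=\beta/N_i$, where $\beta=(k+32AL)L$. Each probe of item $i$ increases $N_i$ by one. Along any execution, the values of $\min\{1,\epsilon_i\}$ in the periods that probe $i$ therefore sum to at most $1+\beta(1+\ln T)$. By Lemma~\ref{lem:conf}, the periods with $D\notin\cU$ contribute at most $1$ in expectation. So~\eqref{eq:period} yields
\begin{equation}\label{eq:total}
R^+(T)\le21n\big(1+\beta(1+\ln T)\big)+3=O\big(n(k+AL)L^2\big).
\end{equation}
Case (i) gives part (a) of the theorem. Case (ii) with $k=K$ gives part (b).\qed

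\subsection{Proving the Stability Lemma}

We first bound the distance between the value of a tree and its tangent.

\begin{lemma}\label{lem:tangent}
Let $\tau$ be an interval tree, and let $\psi(x)\in[0,1]$ depend only on the leaf reached by $x$. Let $\hD$ and $U$ be product distributions. Suppose that at each node labeled $i$, the branches $J$ satisfy $\sum_Jd(\hD_i(J),U_i(J))\le\epsilon_i<\infty$. Put $\Delta=\sum_iQ_i(\tau|\hD)\epsilon_i$. Then
\[
\big|\psi(U)-\psi(\hD)-\langle\nabla\psi(\hD),U-\hD\rangle\big|\le\Delta
\qquad\text{and}\qquad
\Big|\sqrt{\psi(U)}-\sqrt{\psi(\hD)}\Big|\le\sqrt\Delta.
\]
\end{lemma}
\begin{proof}
Mixing $\hD_i$ and $U_i$ with the same small amount of the uniform distribution preserves the hypothesis, by convexity of $d$. The conclusions are continuous in the distributions. So we may assume that all probabilities are positive.

Let $P$ and $P'$ be the leaf distributions under $\hD$ and $U$. For an edge $e$ given by item $i$ and interval $J$, let $z_e=U_i(J)/\hD_i(J)$. Then $P'(\ell)=P(\ell)\prod_ez_e$, where $e$ ranges over the path to the leaf $\ell$. The tangent to the probability of $\ell$, evaluated at $U$, is
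\[
\Lambda(\ell)=P(\ell)\Big(1+\sum_e(z_e-1)\Big).
\]
The leaf probabilities always sum to one, so $\sum_\ell\Lambda(\ell)=1$. Moreover, $\sum_\ell\Lambda(\ell)\psi(\ell)=\psi(\hD)+\langle\nabla\psi(\hD),U-\hD\rangle$.

Since $\prod_ez_e\ge1+\sum_e\ln z_e$, we have
\begin{equation}\label{eq:leaf}
\Lambda(\ell)-P'(\ell)\le P(\ell)\sum_e(z_e-1-\ln z_e).
\end{equation}
The right side is nonnegative. Sum it over the leaves and group the terms by node. A node labeled $i$ contributes its probability under $\hD$ times $\sum_Jd(\hD_i(J),U_i(J))$. Thus $\sum_\ell(\Lambda(\ell)-P'(\ell))^+\le\Delta$. As $\Lambda-P'$ has total mass zero and $0\le\psi\le1$, the first claim follows.

Because $\sum_\ell\Lambda(\ell)=1$, the sum of the right sides of~\eqref{eq:leaf} also equals $\KL(P\|P')$. Hence
\[
\sum_\ell\big(\sqrt{P(\ell)}-\sqrt{P'(\ell)}\big)^2\le\sum_\ell d(P(\ell),P'(\ell))=\KL(P\|P')\le\Delta.
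\]
The second claim is now the triangle inequality for the vectors $\sqrt{\psi P}$ and $\sqrt{\psi P'}$.
\end{proof}

Lemma~\ref{lem:tangent} weights the errors by probing probabilities under $\hD$, while the learner receives samples under $D$. Truncation lets us pass from one to the other.

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
The claim is linear in the distribution over trees that represents $\sigma$. So we may assume that $\sigma$ is an interval tree of degree $k$.

Form a tree $\tau$ by stopping $\sigma$, with reward $1$, just before any probe that would bring the total $\epsilon$-weight of the probed items to $1/4$ or more. The reward of $\tau$ is $\bar f=\bar f_\sigma$. Define
\[
W(x)=\min\Big\{1,\ 4\sum_{i\in S(\sigma,x)}\epsilon_i\Big\}.
\]
This depends only on the leaf of $\tau$, and it equals $1$ at the new leaves. For every product distribution $U$, we have
\begin{equation}\label{eq:trunc}
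f(\sigma|U)\le\bar f(U)\le f(\sigma|U)+W(U),\qquad\sum_iQ_i(\tau|U)\epsilon_i\le\tfrac14W(U).
\end{equation}

If $U\in\cU$, the hypothesis of Lemma~\ref{lem:tangent} holds because $k\rho_i\le\epsilon_i$. By~\eqref{eq:trunc}, it holds with $\Delta\le W(\hD)/4$. Apply the second conclusion to $\psi=W$, with $U=D$ and with $U=E$. This gives
\[
W(\hD)\le4W(D),\qquad W(E)\le\tfrac94W(\hD)\le9W(D).
\]
Apply the first conclusion to $\psi=\bar f$ at the same two distributions. This gives
\[
\bar f(E)+\langle\nabla\bar f(\hD),D-E\rangle\le\bar f(D)+\tfrac12W(\hD)\le f(\sigma|D)+3W(D).
\]

Finally, couple $E_i$ and $E_i^+$ optimally, independently across items. The two executions of $\tau$ agree unless the execution under $E$ probes an item on which the coupling fails. Therefore
\[
f(\sigma|E^+)\le\bar f(E^+)\le\bar f(E)+\sum_iQ_i(\tau|E)\epsilon_i\le\bar f(E)+\tfrac94W(D).
\]
The total error is $\frac{21}4W(D)$, and $W(D)\le4\sum_iQ_i(\sigma|D)\min\{1,\epsilon_i\}$.
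\end{proof}

\subsection{Proving the Optimism Lemma}

In case (i), take $E^+=E$ and let $b(E)$ be a supergradient. We now treat cases (ii) and (iii).

\paragraph{The shifted distributions.}
Put $\eta_i=2AL\rho_i$. Note that $\eta_i\ge8K\rho_i$ in case (ii), and $\eta_i\ge8\rho_i$ in both cases. If $\eta_i>1/9$, set $\ell_i=K$. Otherwise, let $\ell_i$ be the smallest value with $\hD_i([1,\ell_i])\ge9\eta_i$. In the latter situation, every $U\in\cU$ satisfies
\begin{equation}\label{eq:quantile}
U_i([1,\ell_i])\ge\tfrac{25}4\eta_i,\qquad U_i([1,\ell_i-1])\le\tfrac{49}4\eta_i,
\end{equation}
because square roots of interval probabilities differ from the empirical ones by at most $\sqrt{\rho_i}\le\sqrt{\eta_i}/2$.

Let $\Gamma U_i$ be the law of $\max\{x_i,\ell_i\}$ for $x_i\sim U_i$. For $\theta\in[1,3]$, obtain $U_i^{(\theta)}$ from $\Gamma U_i$ as follows.
\begin{itemize}
\item Move mass $\theta\eta_i$ from $\ell_i$ to $K$.
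\item In case (ii) only, also move mass $\rho_i$ from $\ell_i$ to each larger value.
\end{itemize}
If $\ell_i=K$, then $U_i^{(\theta)}$ is simply the point mass at $K$. Such items are constants, and we omit them from all sums below. For the other items, the mass removed from $\ell_i$ is at most $\frac{25}8\eta_i-\frac12\rho_i$. By~\eqref{eq:quantile}, $U_i^{(\theta)}$ is a distribution. It stochastically dominates $U_i$.

We define $E^+=E^{(3)}$. Then $\TV(E_i,E_i^+)\le16\eta_i=32AL\rho_i$. This is trivial if $\eta_i>1/9$, and otherwise it follows from~\eqref{eq:quantile}.

\paragraph{Bounding curvature by the gain from shifting.}
Fix $D\in\cU$. For $y\in[0,1]$ and $\theta\in[1,3]$, consider $Z=((1-y)E+yD)^{(\theta)}$, where the convex combination is taken marginal by marginal. The marginal $Z_i$ is supported on $[\ell_i,K]$. It is affine in $y$, with derivative $\delta_i=\Gamma D_i-\Gamma E_i$. Define
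\begin{align*}
G_i&=\E_{x\sim Z}\big[\phi(K,x_{-i})-\phi(\ell_i,x_{-i})\big]\ge0,\\
M_{ij}&=\sum_{a,b}\delta_i(a)\delta_j(b)\,\E_{x\sim Z}\big[\phi(a,b,x_{-ij})\big].
\end{align*}
Then $\partial_\theta B(Z)=\sum_i\eta_iG_i$ and $\partial_y^2B(Z)=\sum_{i\ne j}M_{ij}$. We claim that
\begin{equation}\label{eq:curv}
\sum_{i\ne j}M_{ij}\le A\sum_i\rho_iG_i+8n^2e^{-L}.
\end{equation}

Let $I\subseteq[\ell_i,K]$ be a singleton in case (ii), or a nonempty prefix or suffix in case (iii). We first show that
\begin{equation}\label{eq:ratio}
\delta_i(I)^2\le64\rho_iZ_i(I).
\end{equation}
The numbers $\Gamma D_i(I)$ and $\Gamma E_i(I)$ are the probabilities of a common interval under $D_i$ and $E_i$. Let $m$ be the smaller of them. If $\ell_i\notin I$, the shift adds at least $\rho_i$ to $I$. If $\ell_i\in I$, then $m\ge\frac{25}4\eta_i$, so the shift removes at most $(m-\rho_i)/2$. Either way, $Z_i(I)\ge(m+\rho_i)/2$. Now~\eqref{eq:ratio} follows from~\eqref{eq:interval}.

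\medskip\noindent\emph{Proof of~\eqref{eq:curv} in case (ii).}
For $a\in[\ell_i,K]$, let
\[
\lambda_{ia}=\frac{\delta_i(a)}{Z_i(a)},\qquad\zeta_{ia}(x)=\frac{\one[x_i=a]}{Z_i(a)}-1.
\]
Since $\delta_i$ has total mass zero,
\[
M_{ij}=\sum_{a,b}\delta_i(a)\delta_j(b)\,\E_Z[\phi\,\zeta_{ia}\zeta_{jb}].
\]
Let $\prec$ order the pairs $(i,a)$ by increasing $|\lambda_{ia}|$, with ties broken arbitrarily. Assigning each term to its larger pair gives
\[
\sum_{i\ne j}M_{ij}=2\sum_{i,a}\delta_i(a)\,\E_Z[h_{ia}Y_{ia}],
\]
where
\[
h_{ia}=\phi(a,x_{-i})-\E_{a'\sim Z_i}\phi(a',x_{-i}),\qquad
Y_{ia}=\sum_{j\ne i}\ \sum_{b:\,(j,b)\prec(i,a)}\delta_j(b)\zeta_{jb}.
\]
The $j$th summand of $Y_{ia}$ is the centered version of the random variable $\lambda_{jx_j}\one[(j,x_j)\prec(i,a)]$. These variables are independent, and each has absolute value at most $|\lambda_{ia}|$. So $|Y_{ia}|\le2n|\lambda_{ia}|$ always. By Hoeffding's inequality, $|Y_{ia}|\le\sqrt{2nL}\,|\lambda_{ia}|$ except with probability $2e^{-L}$.

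Monotonicity gives $|h_{ia}|\le\phi(K,x_{-i})-\phi(\ell_i,x_{-i})\le1$. Hence
\[
\big|\E_Z[h_{ia}Y_{ia}]\big|\le|\lambda_{ia}|\big(\sqrt{2nL}\,G_i+4ne^{-L}\big).
\]
By~\eqref{eq:ratio}, we have $\sum_a|\delta_i(a)\lambda_{ia}|\le64K\rho_i\le8\eta_i\le1$. Substituting proves~\eqref{eq:curv}.

\medskip\noindent\emph{Proof of~\eqref{eq:curv} in case (iii).}
Fix $x_{-ij}$ and write $h(a,b)=\phi(a,b,x_{-ij})$. Its mixed differences
\[
c(a,b)=h(a,b)-h(a-1,b)-h(a,b-1)+h(a-1,b-1)
\]
are all nonnegative or all nonpositive. In the first situation, put $I_a=[a,K]$ and $J_b=[b,K]$. In the second, put $I_a=[\ell_i,a-1]$ and $J_b=[\ell_j,b-1]$. Below, sums involving $c$ range over $a>\ell_i$ and $b>\ell_j$. Summation by parts, \eqref{eq:ratio} and the AM--GM inequality give
\begin{align*}
\Big|\sum_{a,b}\delta_i(a)\delta_j(b)h(a,b)\Big|
&=\Big|\sum_{a,b}\delta_i(I_a)\delta_j(J_b)c(a,b)\Big|\\
&\le32\sum_{a,b}\big(\rho_iZ_j(J_b)+\rho_jZ_i(I_a)\big)|c(a,b)|.
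\end{align*}
Let $o(b)=h(K,b)-h(\ell_i,b)\ge0$. The sum $\sum_{a,b}Z_j(J_b)|c(a,b)|$ telescopes. It equals $\E_{b\sim Z_j}o(b)-o(\ell_j)$ in the first situation, and $\E_{b\sim Z_j}o(b)-o(K)$ in the second. Both are at most $\E_{b\sim Z_j}o(b)$, whose average over $x_{-ij}$ is $G_i$. The other sum is symmetric. Thus $|M_{ij}|\le32(\rho_iG_i+\rho_jG_j)$, and summing over the pairs proves~\eqref{eq:curv}.

\paragraph{From the local bound to a tangent.}
Inequality~\eqref{eq:curv} compares derivatives at the same point, but the gains $G_i$ may vary greatly from point to point. We handle this by averaging over the size of the shift. For $s\in\mathbb R$, let
\[
\theta(s)=2+\max\{-1,\min\{1,s/L\}\},\qquad F(y,s)=B\big(((1-y)E+yD)^{(\theta(s))}\big).
\]
For $|s|<L$, we have $F_s=2A\sum_i\rho_iG_i\ge0$. So~\eqref{eq:curv} says that $F_{yy}\le\frac12F_s+8n^2e^{-L}$. For $|s|>L$, we have $F_s=0$ and $|F_{yy}|\le4n^2$, because $\|\delta_i\|_1\le2$.

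Let $w(s)=\frac12e^{-|s|}$, and define
\[
\Phi(y)=\int wF\,ds,\qquad H(y)=\int wF_s\,ds=\int\sgn(s)\,wF\,ds.
\]
The last equality is integration by parts. The factor $1+\frac16(1-y)^2\sgn(s)$ lies in $[5/6,7/6]$, and $w$ has mass $e^{-L}$ outside $[-L,L]$. Therefore
\[
\Phi''(y)+\frac{(1-y)^2}6H''(y)=\int\Big(1+\frac{(1-y)^2}6\sgn(s)\Big)wF_{yy}\,ds\le H(y)+14n^2e^{-L}.
\]
Multiply by $1-y$ and integrate over $[0,1]$, using the identities
\begin{align*}
\int_0^1(1-y)\Phi''\,dy&=\Phi(1)-\Phi(0)-\Phi'(0),\\
\int_0^1\frac{(1-y)^3}6H''\,dy&=-\frac{H'(0)}6-\frac{H(0)}2+\int_0^1(1-y)H\,dy.
\end{align*}
The integrals of $(1-y)H$ cancel, and $7n^2e^{-L}\le1/T$. We are left with
\begin{equation}\label{eq:final}
\Phi(1)\le\Big(\Phi(0)+\frac{H(0)}2\Big)+\Big(\Phi'(0)+\frac{H'(0)}6\Big)+\frac1T.
\end{equation}

By stochastic dominance, $\Phi(1)\ge B(D)$. The first bracket is the average of $F(0,s)$ under the probability density $(1+\frac12\sgn)w$. So it is at most $B(E^{(3)})=B(E^+)$. The second bracket is the average of $F_y(0,s)$ under the probability density $(1+\frac16\sgn)w$. It equals $\langle b(E),D-E\rangle$ for
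\[
b(E)_{i,a}=\E_s\,\E_{x\sim E^{(\theta(s))}}\big[\phi(\max\{a,\ell_i\},x_{-i})\big],
\]
where $s$ has the latter density. This vector does not depend on $D$. One draw of $(s,x)$ gives an unbiased estimate of it with entries in $[0,1]$. Thus~\eqref{eq:final} proves Lemma~\ref{lem:opt}.\qed

\section{Handling General Distributions}\label{sec:general}

We now prove Theorem~\ref{thm:prophet}. The learner rounds every value down to a multiple of $1/T$. This can only understate its reward, and it lowers the prophet's value by at most $r/T$ per period. At an additive cost of $r$, we may therefore work on a grid with $K=T+1$ points. Then $L=O(\log(nT))$. We divide all rewards by $r$. It remains to avoid polynomial dependence on $K$, both for the policies and for the benchmark.

\begin{lemma}\label{lem:threshold}
Given a policy $\sigma$ for a combinatorial prophet problem and a product distribution $E$ on the grid, we can efficiently implement a feasible $3$-interval policy $\sigma'$ with $f(\sigma'|E)\ge f(\sigma|E)$.
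\end{lemma}
\begin{proof}
Fix the coins of $\sigma$. The new policy runs $\sigma$ on simulated values. When $\sigma$ probes item $i$, compute the set $V$ of grid values that it would accept given the simulated history, and let $q=E_i(V)$. Choose a random threshold $\vartheta$ from two consecutive elements of $\{0,1/T,\dots,1,\infty\}$ so that $\Pr_{X\sim E_i}[X\ge\vartheta]=q$. Use $\vartheta=\infty$ if $q=0$, and $\vartheta=0$ if $q=1$.

Accept the item exactly when its true value is at least $\vartheta$. After an acceptance, give $\sigma$ a fresh value from $E_i$ conditioned on $V$. After a rejection, give it a fresh value from $E_i$ conditioned on the complement of $V$.

The two policies always accept the same items, so $\sigma'$ is feasible. Under $E$, the simulated history has the same law as a true history of $\sigma$. Among all acceptance rules of probability $q$, a threshold maximizes the expected accepted value. Hence $f(\sigma'|E)\ge f(\sigma|E)$.

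With all its coins fixed, $\sigma'$ branches on two intervals at each node. Draw $v$ uniformly from $\{1/T,\dots,1\}$, and split each accepting branch at $v$. Give each leaf the reward $|\{i\text{ accepted}:x_i\ge v\}|/r$. This is an interval tree of degree $3$, and its reward averages over $v$ to that of $\sigma'$.
\end{proof}

\paragraph{The prophet benchmark.}
The function $\phi(x)=\frac\alpha r\max_{S\in\cF}\sum_{i\in S}x_i$ is monotone. We check that it is pairwise regular. Fix all but two coordinates. Up to scaling, the remaining function is
\[
h(a,b)=\max\{u_0(b),\,a+u_1(b)\},\qquad u_z(b)=\max\{c_{z0},\,b+c_{z1}\},
\]
for some constants $c_{zz'}$. An infeasible combination is represented by a sufficiently negative constant. The difference $u_1-u_0$ is monotone, since each term is a hinge with slopes $0$ and $1$. Now
\[
h(a,b)=u_0(b)+\big(a+u_1(b)-u_0(b)\big)^+,
\]
and $(a+v)^+$ is supermodular in $(a,v)$. So $h$ is supermodular or submodular. Using~\eqref{eq:total} with $k=3$ and $A=64n$, and restoring the scale, we obtain strong regret $O(rn^2L^3)$.

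\paragraph{The ex-ante benchmark.}
Let $P\subseteq[0,1]^n$ be a downward-closed polytope containing the indicator vectors of $\cF$. The associated \emph{ex-ante relaxation} is
\[
\LP(E)=\max\Big\{\sum_{i,a}a\,z_{ia}:\ 0\le z_{ia}\le E_i(a),\ \Big(\sum_az_{ia}\Big)_{i\in[n]}\in P\Big\}.
\]
It is at least the prophet's value: take $z_{ia}$ to be the probability that the prophet selects $i$ with value $a$. By LP duality,
\[
\LP(E)=\min_{\lambda\ge0}\Big\{\max_{q\in P}\langle\lambda,q\rangle+\sum_{i,a}E_i(a)(a-\lambda_i)^+\Big\}.
\]
So $B=\frac\alpha r\LP$ is concave. An optimal $\lambda$ gives a supergradient with entries $\frac\alpha r(a-\lambda_i)^+\in[0,1]$. Using~\eqref{eq:total} with $k=3$ and $A=0$, we obtain strong regret $O(rnL^2)$. This completes the proof of Theorem~\ref{thm:prophet}.\qed

\section{Applications}\label{sec:apps}

Table~\ref{tab} applies our theorems to known offline guarantees. Each bound is against $\alpha$ times the prophet, and is stated in units of the maximum reward.

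\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Problem & Ratio $\alpha$ & Strong regret & Distributions\\
\midrule
Selecting $\kappa$ items & $\gamma_\kappa^*$~\cite{JMZ} & $O(n\log^2(nT))$ & arbitrary\\
Matching, edge arrivals & $0.337$~\cite{EFGT} & $O(n\log^2(nT))$ & arbitrary\\
Intersection of $p$ matroids & $1/(e(p+1))$~\cite{FSZ} & $O(n\log^2(nT))$ & arbitrary\\
Any downward-closed $\cF$ & best possible for $\cF$ & $O(n^2\log^3(nT))$ & arbitrary\\
Bipartite query-commit matching & $1-1/e$~\cite{GKS} & $\Ot(n^{3/2})$ & Bernoulli\\
\bottomrule
\end{tabular}
\caption{Regret against the prophet. The earlier general reductions give bounds proportional to $\sqrt T$.}\label{tab}
\end{table}

The first three offline guarantees hold against ex-ante relaxations, so the second bound of Theorem~\ref{thm:prophet} applies. Here $\gamma_\kappa^*\ge1-1/\sqrt{\kappa+3}$ is the tight ex-ante ratio for $\kappa$ items. Any improvement of these ex-ante ratios transfers in the same way.

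The fourth row uses exact dynamic programming as the offline algorithm, which need not be efficient. It shows that the optimal competitive ratio of every constraint can be learned with polylogarithmic regret, even when that ratio is not known.

In the last row, the items are edges that exist independently, and a probed edge that exists must be added to the matching. The prophet's value is the maximum weight of a matching of existing edges. This is monotone and efficiently computable, so Theorem~\ref{thm:main}(b) applies with $K=2$.

\section{Conclusion}

Guarantees against a monotone prophet or a concave relaxation can be learned with polylogarithmic regret, although matching the optimal policy can require regret $\sqrt T$. Several questions remain.

\paragraph{Dependence on the instance size.}
For monotone clairvoyant benchmarks, our bounds leave a gap between $n$ and $n^{3/2}$. We have also not determined the optimal dependence on $K$, or the exact power of $\log T$ under semi-bandit feedback.

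\paragraph{Non-monotone prophets.}
Theorem~\ref{thm:lower}(b) concerns strong regret. We do not know whether ordinary regret, which allows surpluses to offset shortfalls, can be polylogarithmic for every clairvoyant benchmark.

\appendix
\section{Inaccurate Priors and Complete Samples}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Write $\Delta(E)=\KL(\hD\|E)=\sum_i\KL(\hD_i\|E_i)$. The claim is trivial when $\Delta(D)>1$. So we work on the compact convex set $\mathcal C=\{E:\Delta(E)\le1\}$, on which $\Delta$ is convex and continuous.

Let $\Lambda_\mu$ and $\Lambda_B$ be the tangents at $\hD$ to $f(\mu|\cdot)$ and $B$. Apply Lemma~\ref{lem:tangent} to the tree that probes every item and has singleton branches. It shows that each tangent is within $\Delta(E)$ of the corresponding function at $E$. Hence $\Psi(\mu,E)=\Lambda_\mu(E)-\Lambda_B(E)+2\Delta(E)$ satisfies
\[
f(\mu|E)-B(E)\le\Psi(\mu,E)\le f(\mu|E)-B(E)+4\Delta(E).
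\]
Since $B$ is attainable, the left inequality gives $\sup_\mu\Psi(\mu,E)\ge0$ for every $E\in\mathcal C$.

The function $\Psi$ is convex and continuous in $E$. It is affine in $\Lambda_\mu$, which ranges over a convex subset of a finite-dimensional space. For such a function, with $\mathcal C$ compact, Sion's theorem~\cite{Sion} gives $\sup_\mu\min_E\Psi=\min_E\sup_\mu\Psi\ge0$. Choose $\mu$ with $\min_E\Psi(\mu,E)\ge-\xi$. The right inequality now proves the first claim.

Let $\hD$ be the product of the empirical marginals of $m$ complete samples. Then
\[
\E\,\KL(\hD_i\|D_i)\le\E\sum_{a:D_i(a)>0}\frac{(\hD_i(a)-D_i(a))^2}{D_i(a)}\le\frac{K-1}m.
\]
Taking $\xi=1/m$ gives an expected shortfall of at most $4nK/m$. This proves the sample bound, and summing over $m<T$ proves the regret bound.
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $J$ be the largest power of two with $4J\le n$. The items are $\log_2J$ selector bits, $J$ pairs of bits $(u_j,v_j)$, and two extra bits. This uses at most $4J$ items, and any others are never probed.

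A policy first probes the selectors, which name an index $j\in[J]$. It then chooses an action and probes $u_j$, $v_j$ and the two extra bits. There are two kinds of action.
\begin{itemize}
\item A number $a\in[0,1]$ earns $\frac12-\frac12(u_j-a)(v_j-a)$, which lies in $[0,5/8]$.
\item A guess of the four bits earns $1$ if it is correct and $0$ otherwise.
\end{itemize}
The clairvoyant optimum is always $1$. Under any product distribution, the action $a=\E u_j$ earns exactly $1/2$ in expectation. So $B\equiv1/2$ is attainable, concave and monotone clairvoyant.

Let the selectors and extra bits be fair. Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $[0,1]$, and give both $u_j$ and $v_j$ mean $\theta_j$. Action $a$ falls short of $B$ by $(\theta_j-a)^2/2$. A guess falls short by at least $1/4$, so it is always worse than $a=1/2$.

Suppose that the current index $j$ has been selected $m$ times before. The learner's only information about $\theta_j$ consists of $2m$ Bernoulli samples. Under the uniform prior, the minimum mean squared error from $N$ samples is $1/(6(N+2))$. So the expected shortfall is at least $1/(24(m+1))$. In period $t$, we have $\E m=(t-1)/J$. By Jensen's inequality, the regret averaged over $\theta$ is at least
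\[
\sum_{t=1}^T\frac J{24(t-1+J)}\ge\frac J{24}\ln\Big(1+\frac TJ\Big)\ge\frac n{192}\ln\Big(1+\frac Tn\Big).
\]
When $n=4$, every item is observed in every period.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $m=\lceil T^{2/3}\rceil$ and $\delta=1/(8\sqrt m)$. There are four items with values in $\{-1,1\}$. The feasible policies are as follows.
\begin{itemize}
\item The \emph{safe} policy probes nothing and earns $(3+\delta^2)/12$.
\item Two \emph{risky} policies probe everything and earn $\big(3-\delta\pm(1+\delta)(x_1+x_2)/2\big)/12$.
\item Sixteen \emph{guessing} policies probe everything. Each earns $(3+x_1x_2)/4$ if $x$ equals its guess, and $0$ otherwise.
\end{itemize}
Safe and risky rewards lie in $[0,1/3]$, so the clairvoyant optimum is $(3+x_1x_2)/4$. Let $B$ be one third of its expectation. Writing $z_i=\E x_i$ and $y=(z_1+z_2)/2$, we have $B=(3+z_1z_2)/12$ and
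\[
z_1z_2\le y^2\le\max\{\delta^2,\ (1+\delta)|y|-\delta\}.
\]
Thus the best of the safe and risky policies attains $B$.

Define $D^\pm$ by $z_1=z_2=\pm2\delta$ and $z_3=z_4=0$. Both have benchmark value $(3+4\delta^2)/12$. Add a policy's signed shortfalls under these two distributions. The sum is $\delta^2/2$ for the safe policy, and at least $\delta/6$ for a risky policy. It is at least $1/4$ for a guessing policy, whose expected reward is below $1/8$. For a mixture that probes with probability $q$, the sum of the two positive parts is therefore at least
\begin{equation}\label{eq:two}
(1-q)\,\delta^2/2+q\,\delta/6.
\end{equation}

Let the $j$th probing period read the $j$th entry of an i.i.d.\ tape. The first $m$ entries under $D^+$ and $D^-$ have relative entropy at most $32m\delta^2=1/2$. By Pinsker's inequality, we can couple the tapes so that these entries agree with probability at least $1/2$. Run the learner on both tapes with the same coins, and condition on any pair of tapes that agree in this way.

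The two runs coincide through the $m$th probing period, or through period $T$ if there is none. The coins are independent of the tapes, so $q$ in~\eqref{eq:two} remains the conditional probability of probing. Summing~\eqref{eq:two} over the common periods gives, in expectation, $\delta^2/2$ for each safe period and $\delta/6$ for each probing period. Either there are $m$ probing periods, or all $T$ periods are common. Since $\delta/6\ge\delta^2/2$, the strong regrets under $D^+$ and $D^-$ sum to at least
\[
\frac12\min\Big\{\frac{m\delta}6,\ \frac{T\delta^2}2\Big\}=\Omega(T^{1/3}).\qedhere
\]
\end{proof}

\end{document}
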